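\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\bE}{\bar{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vps}{\varepsilon}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tod}{\stackrel{\mathcal L}{\to}}

\begin{document}

\title[Asymptotic normality of AB-LASSO]{An Elementary Proof of Asymptotic Normality for the Arellano-Bond LASSO Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Arellano-Bond LASSO estimator of Chernozhukov, Fern\'andez-Val, Huang and Wang fits instruments period by period in a long dynamic panel. Their main theorem states that it is asymptotically normal with or without sample splitting. We give an elementary proof. The fitted instruments depend on the future only through the time sum of the regressors, and this dependence is Lipschitz. Freezing the sum turns the score into a martingale, and one union bound restores the true value. The proof uses the original rate condition and, at the logarithmic sparsity of the original paper, puts no further restriction on the panel dimensions $N$ and $T$. For general sparsity it omits one corner for the estimator without splitting, where, up to logarithms, $N$ and $T$ are proportional and the sparsity is at least $\sqrt N$. An example shows that the original statement is false in this corner.
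\end{abstract}

\maketitle

\section{Introduction}

Dynamic panel models are usually estimated by removing the fixed effects and using lagged variables as instruments \citep{AB91,AB95}. With $N$ units and $T$ periods, using all the lags produces an asymptotic bias when $T$ is comparable to $N$ \citep{AA03}. \citet{CFHW}, henceforth CFHW, take forward orthogonal deviations (FOD) and fit the instruments by a separate LASSO in each period. Their main result, Theorem 3.2, states that the resulting estimator, AB-LASSO, and its cross-fitted version, AB-LASSO-SS, have the same centered normal limit if
\begin{equation}\label{rate}
\max_{t}\sqrt{s_t}\,\log m_t/\sqrt N\to0 .
\end{equation}
Here $m_t$ is the number of instruments in period $t$ and $s_t$ is the sparsity of the first stage.

The difficulty lies in the estimator without splitting. The response in each LASSO contains future regressors, so the fitted instrument depends on the errors that it multiplies. CFHW expand the second moment of the remainder and state bounds for its covariances across units and periods. Their argument also uses a chaining inequality, a series expansion of an inverse matrix, a central limit theorem for random fields, and a separate treatment of time effects.

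We compute no covariance of an estimated quantity. The FOD of the regressors in period $t$ is a function of the past and of their sum over all periods. This sum is the same for every $t$. If it is replaced by a constant, all the instruments become predictable at once. The LASSO fit is a Lipschitz function of only $O(N\wedge T)$ coordinates of the sum, so a union bound over a crude grid covers the actual value. The leading term needs only Lyapunov's theorem.

The closest earlier work on the role of FOD is \citet{Ph26}, who bounds the bias of FOD GMM in terms of the number of prespecified instruments per period. \citet{BCCH} study LASSO instruments in a cross-section, with and without splitting. \citet{CSA22} replace splitting by stability under changes of one observation. Our ingredients are known. The Lipschitz property of the LASSO fit is in \citet{TT12}, the exponential supermartingale is from \citet{BT08}, and the treatment of temporal dependence follows \citet{Wu05} and \citet{LL09}. The first-stage bounds adapt \citet{BRT09}, \citet{GB09} and the small-ball method \citep{LM17}. Freezing an anticipating variable is familiar from the substitution formulas of stochastic calculus \citep{Nu06}. We have not seen it applied to estimated instruments.

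We obtain three results. First, AB-LASSO-SS is asymptotically normal under \eqref{rate}. Second, so is AB-LASSO, unless $N\asymp T$ and $\max_ts_t\gtrsim\sqrt N$ up to logarithms. This exception cannot occur at the order $s_t\asymp\log N\wedge t$ that CFHW derive from their approximate sparsity condition. Third, their statement is false for a design with $T=N/2$ and $\max_ts_t\asymp\sqrt N\log N$, so some such exception is unavoidable. The printed hypotheses of CFHW also omit several conditions on the first stage. Remark \ref{rem:hyp} lists the differences between their hypotheses and ours.

\subsection*{Notation}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean (Frobenius), $\ell_1$ and maximum norms, and $\|\cdot\|_r$ for the $L^r$ norm. Expectations are conditional on the fixed effects, and $\bE=N^{-1}\sum_i\E$. Put $n=NT$ and $\ell=\log n$. Limits are taken as $N,T\to\infty$, and constants in $\lesssim$ and $\asymp$ do not depend on $i,t,N,T$. Sums and maxima over first-stage periods run over $1\le t\le T-1$.

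\subsection*{Outline}
Section \ref{sec:model} recalls the estimators, Section \ref{sec:main} states the results, and Section \ref{sec:end} concludes. Appendix \ref{app:proofs} contains the whole proof. Appendix \ref{app:ex} contains the counterexample, which the proof does not use.

\section{Model and Estimators}\label{sec:model}

The model is
$$Y_{it}=\alpha_i+\gamma_t+X_{it}^\top\theta^0+\vps_{it},\qquad 1\le i\le N,\quad 1\le t\le T,$$
where $X_{it}\in\R^d$ and $d$ is fixed. Dropping the index $i$ stacks a variable over units, so $X_t$ is $N\times d$. Subtracting from $X_{it}$ a nonrandom vector that depends only on $t$ changes neither estimator, and we normalize $\bE X_{it}=0$.

Write $h=T-t$ and $c_t=\sqrt{h/(h+1)}$. The FOD of a variable $U$ is
$$\Delta U_t=c_t\Big(U_t-\frac1h\sum_{u>t}U_u\Big)=\sum_{u\ge t}a_{tu}U_u .$$
The rows of the matrix $(a_{tu})$ are orthonormal. Let $V_t=(X_1,\dots,X_t)$, with rows $V_{it}^\top$, let $m_t=1+dt$, and let $M=I-\mathbf 1\mathbf 1^\top/N$. After the unpenalized intercept is profiled out, the estimators of CFHW take the following form.

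\begin{Definition}[AB-LASSO]
In step 1, for each $t$ and each column $w_t$ of $\Delta X_t$, compute
\begin{equation}\label{lasso}
\widehat\pi_t\in\arg\min_\pi\ |M(w_t-V_t\pi)|^2+\pen_t(\pi),\qquad \pen_t(\pi)=\lambda_t\sum_k\omega_{tk}|\pi_k| .
\end{equation}
Let $\widehat Z_t$ have the $d$ columns $MV_t\widehat\pi_t$. In step 2, compute
$\widehat\theta=(\sum_t\widehat Z_t^\top\Delta X_t)^{-1}\sum_t\widehat Z_t^\top\Delta Y_t$.
\end{Definition}

\begin{Definition}[AB-LASSO-SS]
Split the units into halves $A$ and $B$. Compute $\widehat\pi_t$ on $A$, then form $\widehat Z_t$ and run step 2 on $B$, demeaning within each half. Repeat with the halves exchanged. The average of the two estimates is $\widehat\theta_{SS}$.
\end{Definition}

The columns of $\widehat Z_t$ sum to zero, so the time effects cancel and
\begin{equation}\label{error}
\sqrt n(\widehat\theta-\theta^0)=\Big(\frac1n\sum_t\widehat Z_t^\top\Delta X_t\Big)^{-1}\frac1{\sqrt n}\sum_t\widehat Z_t^\top\Delta\vps_t .
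\end{equation}

\section{Main Theorems}\label{sec:main}

Let $\F_t$ be generated by $X_1,\dots,X_t$ and $\vps_1,\dots,\vps_{t-1}$.

\begin{Assumption}[Data Generating Processes]\label{a:dgp}
The units are independent, and $(X_{it},\vps_{it})$ is a function, which may depend on $i$ and $t$, of i.i.d.\ innovations $(\dots,\xi_{i,t-1},\xi_{it})$.
\begin{enumerate}
\item[(i)] The coordinates of $(X_{it},\vps_{it})$ have bounded sub-Gaussian norms. Let $\vartheta_r(k)$ be the largest $L^r$ norm of the change in a coordinate when $\xi_{i,t-k}$ is replaced by an independent copy. For some $\nu\ge0$ and $\varsigma>0$, $\sum_{k\ge q}\vartheta_r(k)\lesssim r^\nu(q+1)^{-\varsigma}$ for all $r\ge2$ and $q\ge0$.
\item[(ii)] $\E(\vps_{it}\mid\F_t)=0$, $\E(\vps_{it}^2\mid\F_t)\le\bar\sigma^2$, and $\E\vps_{it}^2$ does not depend on $t$.
\item[(iii)] For $t\le u$, $\operatorname{Cov}(X_{it},\vps_{iu}^2)$ does not depend on $i$.
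\end{enumerate}
\end{Assumption}

This is weaker than Assumptions 3.1--3.2 of CFHW. We use neither stationarity nor their Assumption 3.2(iv). Part (iii) holds if the detrended data are identically distributed across units, and also if the errors are conditionally homoskedastic. It serves only to identify the limiting variance.

\subsection{Consistency of Step 1}\label{sec:one}

The following notation and assumptions apply to each column $w_t$ of $\Delta X_t$. Let $\pi_t^0$ minimize $\E|w_t-V_t\pi|^2$, and put $\eta_t=w_t-V_t\pi_t^0$. Let $\pi_t^*$ be a nonrandom approximation to $\pi_t^0$, supported on a set $J_t$ of size $s_t\ge1$, with error $C_t=N^{-1/2}|V_t(\pi_t^*-\pi_t^0)|$. Let $s$ be the largest $s_t$ over periods and columns. Define the nonrandom seminorms $|v|_{t,r}=(\bE|V_{it}^\top v|^r)^{1/r}$.

\begin{Assumption}[RE Condition]\label{a:re}
For every $c_0>0$ and all large $N$, $|v|_{t,2}\asymp|v|$ on the cone $\{v:|v_{J_t^c}|_1\le c_0|v_{J_t}|_1\}$, with constants that may depend on $c_0$.
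\end{Assumption}

\begin{Assumption}[Penalty and Approximation Error]\label{a:pen}
The tuning parameters are nonrandom, with $\omega_{tk}\asymp1$ and $0<\lambda_t\lesssim\sqrt N\log(Nm_t)$. For some $c>2$, with probability tending to one, $c|(V_t^\top M\eta_t)_k|\le\lambda_t\omega_{tk}$ for all $t$ and $k$. Moreover, $\max_t\E C_t^2\to0$ and $\max_tNC_t/(\sqrt{s_t}\lambda_t)=\Op(1)$.
\end{Assumption}

\begin{Assumption}[Sample Splitting]\label{a:ss}
Assumptions \ref{a:dgp}--\ref{a:pen} hold in each half, centered separately, with the same $\pi_t^*$ and $J_t$. In each half, $|v|_{t,4}\lesssim|v|$ on every cone of Assumption \ref{a:re}.
\end{Assumption}

\begin{Remark}[Comparison with the Printed Hypotheses]\label{rem:hyp}
We read the bounds of CFHW as uniform and their limiting cross-sectional averages as finite averages, which for AB-LASSO-SS are taken within each half. The other differences are as follows.
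\begin{enumerate}
\item[(a)] Their Assumption 3.3 restricts the cone to $s_t$-sparse vectors. The proof of their Theorem 3.1 applies it to the LASSO error, which need not be $s_t$-sparse. We therefore use the whole cone.
\item[(b)] Their assumptions bound neither $\lambda_t$ from above nor $C_t$, and so allow instruments that vanish identically. Their proof sets the weights to one and uses the bounds that follow from $\lambda_t\asymp\sqrt{N\log m_t}$ and $C_t=\Op(\sqrt{s_t/N})$, for all $t$ at once as in their Corollary 3.1. It treats the approximation error as negligible. Assumption \ref{a:pen} records these conventions, and we take the tuning parameters to be nonrandom. The constant is $c>2$, in place of $c>1$, because the squared loss in \eqref{lasso} is not halved. The score is demeaned because the intercept is not penalized.
\item[(c)] The proof of their Lemma 3.1 treats $V_{it}^\top v$ as sub-Gaussian. We need only a fourth moment, and only for AB-LASSO-SS. By Lemma \ref{l:mom} below, it is automatic if the trends are common to all units.\qed
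\end{enumerate}
\end{Remark}

\begin{Lemma}[Consistency of LASSO]\label{l:lasso}
Let Assumptions \ref{a:dgp}--\ref{a:pen} and \eqref{rate} hold, and put $\delta_t=\widehat\pi_t-\pi_t^*$.
\begin{enumerate}
\item[(i)] $\max_t|MV_t\delta_t|^2=\op(N)$.
\item[(ii)] If $s\ell=o(\sqrt N)$, then $\max_t|\delta_t|_1=\Op(s\ell/\sqrt N)$.
\item[(iii)] Under Assumption \ref{a:ss}, $\max_t|\delta_t|_{t,2}=\op(1)$, where $\delta_t$ is computed on one half and the seminorm on the other.
\end{enumerate}
\end{Lemma}

\subsection{Inference Theory for Step 2}\label{sec:two}

Let $Z_t^0$ and $Z_t$ be the $N\times d$ matrices with columns $V_t\pi_t^0$ and $V_t\pi_t^*$.

\begin{Assumption}[Nonsingularity]\label{a:q}
The following limits exist and are nonsingular:
$$Q=\lim\frac1n\sum_t\E\big(Z_t^{0\top}M\Delta X_t\big),\qquad
\Sigma=\lim\frac1T\sum_t\bE\big\{Z_{it}^0Z_{it}^{0\top}(M\Delta\vps_t)_i^2\big\}.$$
\end{Assumption}

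As in CFHW, put $\Omega=Q^{-1}\Sigma(Q^{-1})^\top$.

\begin{Theorem}[Asymptotic Normality]\label{main}
Let Assumptions \ref{a:dgp}--\ref{a:pen} and \ref{a:q} and the rate condition \eqref{rate} hold.
\begin{enumerate}
\item[(a)] The estimator $\widehat\theta$ is consistent and $\sqrt{NT}(\widehat\theta-\theta^0)\tod\mathrm N(0,\Omega)$, provided that
\begin{equation}\label{corner}
\min\{T/N,\ N/T,\ s/\sqrt N\}\,\ell^{2\nu+5}\to0 .
\end{equation}
\item[(b)] If Assumption \ref{a:ss} holds and each half has the limits $Q$ and $\Sigma$, then $\widehat\theta_{SS}$ is consistent and $\sqrt{NT}(\widehat\theta_{SS}-\theta^0)\tod\mathrm N(0,\Omega)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Discussion of the Rate Condition]
Condition \eqref{corner} is not in CFHW. It holds for every $T$ if $s\lesssim N^{1/2-\epsilon}$ for some $\epsilon>0$: use the third term when $T\le N^2$ and the second otherwise. In particular, it is automatic when $s_t\asymp\log N\wedge t$. It also holds for every $s$ if $N$ and $T$ differ by more than the displayed power of $\ell$.\qed
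\end{Remark}

The threshold $\sqrt N$ in \eqref{corner} is sharp up to logarithms.

\begin{Proposition}[Failure in the Excluded Corner]\label{p:ex}
There is a sequence of Gaussian designs with $d=2$, $T=N/2$ and $s=\lceil\sqrt N\log N\rceil$ that satisfies \eqref{rate}, Assumptions \ref{a:dgp}--\ref{a:pen} and \ref{a:q}, and Assumptions 3.1--3.5 of CFHW, but for which $\sqrt{NT}(\widehat\theta-\theta^0)$ does not converge to $\mathrm N(0,\Omega)$.
\end{Proposition}

\section{Concluding Remarks}\label{sec:end}

Sample splitting is unnecessary under \eqref{corner} because all the first stages look ahead through one vector. The counterexample uses unit-specific deterministic trends and a feedback rule that changes over time, both of which CFHW allow. We do not determine the best power of $\ell$ in \eqref{corner}, or whether the condition can be dropped when these two features are excluded.

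\begin{thebibliography}{99}
\small
\bibitem[Alvarez and Arellano(2003)]{AA03} Alvarez, J. and Arellano, M. (2003). The time series and cross-section asymptotics of dynamic panel data estimators. \emph{Econometrica}, 71:1121--1159.
\bibitem[Arellano and Bond(1991)]{AB91} Arellano, M. and Bond, S. (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \emph{Review of Economic Studies}, 58:277--297.
\bibitem[Arellano and Bover(1995)]{AB95} Arellano, M. and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics}, 68:29--51.
\bibitem[Belloni et~al.(2012)]{BCCH} Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80:2369--2429.
\bibitem[Bercu and Touati(2008)]{BT08} Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18:1848--1869.
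\bibitem[Bickel et~al.(2009)]{BRT09} Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732.
\bibitem[Chen et~al.(2022)]{CSA22} Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
\bibitem[Chernozhukov et~al.(2024)]{CFHW} Chernozhukov, V., Fern\'andez-Val, I., Huang, C., and Wang, W. (2024). Arellano-Bond LASSO estimator for dynamic linear panel models. arXiv:2402.00584. Numbering refers to the revision based on forward orthogonal deviations.
\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume I, pages 317--366. North-Holland.
\bibitem[Lecu\'e and Mendelson(2017)]{LM17} Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{Journal of the European Mathematical Society}, 19:881--904.
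\bibitem[Liu and Lin(2009)]{LL09} Liu, W. and Lin, Z. (2009). Strong approximation for a class of stationary processes. \emph{Stochastic Processes and their Applications}, 119:249--280.
\bibitem[Nualart(2006)]{Nu06} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, second edition. Springer.
\bibitem[Phillips(2026)]{Ph26} Phillips, R.~F. (2026). Forward orthogonal deviations GMM and the absence of large sample bias. \emph{Econometric Theory}, doi:10.1017/S0266466626100711.
\bibitem[Rio(2009)]{Rio09} Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163.
\bibitem[Tibshirani and Taylor(2012)]{TT12} Tibshirani, R.~J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Annals of Statistics}, 40:1198--1232.
\bibitem[van~de Geer and B\"uhlmann(2009)]{GB09} van~de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. \emph{Electronic Journal of Statistics}, 3:1360--1392.
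\bibitem[Vershynin(2018)]{Ve18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wu(2005)]{Wu05} Wu, W.~B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences}, 102:14150--14154.
\bibitem[Zou et~al.(2007)]{ZHT07} Zou, H., Hastie, T., and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Annals of Statistics}, 35:2173--2192.
\end{thebibliography}

\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Two Useful Lemmas}

We use Burkholder's inequality $\|\sum_jd_j\|_r^2\le(r-1)\sum_j\|d_j\|_r^2$ for martingale differences and $r\ge2$ \citep{Rio09}, and Hardy's inequality $\sum_{k\ge1}(\sum_{j\ge k}y_j/j)^2\le4\sum_jy_j^2$. We also use the textbook symmetrization, contraction, Bernstein and sub-Gaussian maximal inequalities \citep{Ve18}.

\begin{Lemma}[Weighted Sums]\label{l:mom}
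Let $x_{it}$ be a centered coordinate of $(X_{it},\vps_{it})$. Put $x_{it}^q=\E(x_{it}\mid\xi_{i,t-q},\dots,\xi_{it})$ and $x_{it}^{-1}=0$. For nonrandom $b$, $r\ge2$ and $q\ge-1$,
$$\Big\|\sum_tb_t(x_{it}-x_{it}^q)\Big\|_r\lesssim r^{\nu+1/2}(q+2)^{-\varsigma}|b| .$$
\end{Lemma}

\begin{proof}
For fixed $k$, the variables $x_{it}^k-x_{it}^{k-1}$ are martingale differences in reversed time, with $L^r$ norms at most $\vartheta_r(k)$. Apply Burkholder's inequality and sum over $k>q$.
\end{proof}

Part (ii) of the next lemma allows predictable instruments to depend on one arbitrary random vector.

\begin{Lemma}[Predictable Instruments]\label{l:mart}
Let Assumption \ref{a:dgp} hold.
\begin{enumerate}
\item[(i)] If $f_t\in\R^N$ is $\F_t$-measurable and $\sum_t|f_t|^2=\op(n)$, then $\sum_tf_t^\top\Delta\vps_t=\op(\sqrt n)$.
\item[(ii)] Let $f_t(y)\in\R^N$ be $\F_t$-measurable and $1$-Lipschitz in $y\in\R^p$. Let $z$ be any random vector with $|z|=\op(n)$. If $\sum_t|f_t(z)|^2=\Op(\beta)$ for a nonrandom sequence $\beta\ge1$, then
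$$\sum_tf_t(z)^\top\Delta\vps_t=\Op(\ell\sqrt{p\beta}).$$
\end{enumerate}
\end{Lemma}

\begin{proof}
The vector $g_u=\sum_{t\le u}a_{tu}f_t$ is $\F_u$-measurable, and orthonormality gives
$$\sum_tf_t^\top\Delta\vps_t=\sum_{i,u}g_{iu}\vps_{iu},\qquad\sum_u|g_u|^2=\sum_t|f_t|^2 .$$
Given $\F_u$, the $\vps_{iu}$ are independent and centered. The first sum therefore has second moment at most $\bar\sigma^2\E\sum_t|f_t|^2$. Applying this to $f_t\mathbf 1\{\sum_{u\le t}|f_u|^2\le\epsilon n\}$ for arbitrary $\epsilon>0$ proves (i).

For (ii), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give, for every $\mu\in\R$,
$$\E\exp\sum_{i,u}\Big\{\mu g_{iu}\vps_{iu}-\frac{\mu^2}2g_{iu}^2(\vps_{iu}^2+\bar\sigma^2)\Big\}\le1 .$$
Take a $1/n$-net of $\{|y|\le n\}$ with at most $(3n^2)^p$ points, and put $\mu=\sqrt{p/\beta}$. By Markov's inequality for $\pm\mu$ and a union bound, with probability at least $1-1/n$ every point $y$ of the net satisfies
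$$\Big|\sum_tf_t(y)^\top\Delta\vps_t\Big|\lesssim\frac{p\ell}\mu+\mu\Big(\bar\sigma^2+\max_{i,u}\vps_{iu}^2\Big)\sum_t|f_t(y)|^2 .$$
Since $\max_{i,u}\vps_{iu}^2=\Op(\ell)$, the right side is $\Op(\ell\sqrt{p\beta})$ at the point nearest to $z$. When $|z|\le n$, replacing that point by $z$ changes the left side by at most $n^{-1}\sum_t|\Delta\vps_t|=\Op(1)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:one}}

Assumption \ref{a:re} applied to $\pi_t^*$ gives $|\pi_t^*|\lesssim|\pi_t^0|_{t,2}+\|C_t\|_2\lesssim1$, and hence $|\pi_t^*|_1\lesssim\sqrt{s_t}$. Also $\max_t\sqrt{s_t}\lambda_t/N\to0$. This follows from $s_t\le m_t$ when $m_t\le\sqrt N$, and from \eqref{rate} otherwise.

\begin{proof}[Proof of Lemma \ref{l:lasso}]
Work on an event of probability at least $1-\epsilon$ on which the bounds of Assumption \ref{a:pen} hold, and let constants depend on $\epsilon$. Comparing $\widehat\pi_t$ with $\pi_t^*$ in \eqref{lasso} gives
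$$|MV_t\delta_t|^2\le2\sqrt NC_t|MV_t\delta_t|+(2/c)\pen_t(\delta_t)+\pen_t(\pi_t^*)-\pen_t(\widehat\pi_t).$$
The last difference is at most $2\min\{\pen_t(\pi_t^*),\pen_t(\delta_{t,J_t})\}-\pen_t(\delta_t)$. Since $c>2$,
\begin{equation}\label{basic}
|MV_t\delta_t|^2+\lambda_t|\delta_t|_1\lesssim s_t\lambda_t^2/N+\lambda_t\min\{\sqrt{s_t},|\delta_{t,J_t}|_1\}.
\end{equation}
This proves (i), and also $|\delta_t|_1\lesssim\sqrt{s_t}$.

For (ii) we show $|\delta_t|_1\lesssim s_t\lambda_t/N$. This is immediate from \eqref{basic} if $|\delta_{t,J_t}|_1\le s_t\lambda_t/N$. Otherwise \eqref{basic} puts $\delta_t$ in a fixed cone and gives $|MV_t\delta_t|^2\lesssim\lambda_t|\delta_t|_1$. By Bernstein's inequality, all entries of $N^{-1}V_t^\top MV_t-\bE V_{it}V_{it}^\top$ are uniformly $\Op(\ell/\sqrt N)$. Thus
$$|\delta_t|_1^2\lesssim s_t|\delta_t|_{t,2}^2\lesssim(s_t\lambda_t/N)|\delta_t|_1+\Op(s\ell/\sqrt N)|\delta_t|_1^2,$$
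and the last term is absorbed on the left.

For (iii), work first in the half on which $\delta_t$ is computed. Let
$$\Gamma_t=\sup_{|v|_1\le1}\big(|v|_{t,1}-N^{-1}|MV_tv|_1\big).$$
Symmetrization with independent signs $\epsilon_i$ and contraction give
$$\E\Gamma_t\lesssim\E\Big|\frac1N\sum_i\epsilon_iV_{it}\Big|_\infty+\E\Big|\frac1N\sum_iV_{it}\Big|_\infty\lesssim\sqrt{\log m_t/N},$$
where the second term accounts for $M$. The $\Gamma_t$ are nonnegative and nondecreasing in $t$. Grouping the periods by $2^j\le\log m_t<2^{j+1}$ therefore yields $\E\max_t(\Gamma_t/\log m_t)\lesssim N^{-1/2}$. By (i) and \eqref{rate}, uniformly in $t$,
$$|\delta_t|_{t,1}\le N^{-1/2}|MV_t\delta_t|+\Gamma_t|\delta_t|_1=\op(1).$$
Let $v$ be supported on $J_t$, with entries $\pm\lambda_t/N$ whose signs agree with those of $\delta_t$. Then $|v|\to0$ uniformly, and by \eqref{basic} both $v$ and $\delta_t+v$ lie in a fixed cone. On this cone $|\cdot|\lesssim|\cdot|_{t,1}$, by H\"older's inequality $|\cdot|_{t,2}^3\le|\cdot|_{t,1}|\cdot|_{t,4}^2$. Hence, in the other half, $|\delta_t|_{t,2}\lesssim|\delta_t+v|+|v|=\op(1)$.
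\end{proof}

\subsection{Proofs for Section \ref{sec:two}}

We first treat the instruments $Z_t$, which involve no estimation.

\begin{Lemma}[The Leading Term]\label{l:clt}
Under the common hypotheses of Theorem \ref{main},
$$n^{-1}\sum_tZ_t^\top M\Delta X_t=Q+\op(1),\qquad n^{-1/2}\sum_tZ_t^\top M\Delta\vps_t\tod\mathrm N(0,\Sigma).$$
\end{Lemma}

\begin{proof}
Since $|\pi_t^*|\lesssim1$, Lemma \ref{l:mom} shows that $\zeta_{it}=Z_{it}-\E Z_{it}$ is bounded in $L^8$. Moreover, $\bE Z_{it}=0$, $\bE|Z_{it}|^2\lesssim1$ and $|\E Z_{it}|\lesssim\sqrt s$. It follows that $\E|Z_t-MZ_t|^2\lesssim1$, so $M$ can be dropped from both sums by Cauchy--Schwarz and Lemma \ref{l:mart}(i). Each entry of $Z_t^\top\Delta X_t$ has variance $O(N)$, and $\max_t\E|Z_t-MZ_t^0|^2=o(N)$. This proves the first claim.

For the second, the Cram\'er--Wold device lets us treat $Z_{it}$ as scalar. The variables $\psi_i=\sum_tZ_{it}\Delta\vps_{it}$ are independent and centered. By the inequalities of Burkholder and Hardy,
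$$\|\psi_i\|_4^2\lesssim\sum_u\Big(\sum_{t\le u}|a_{tu}|\,\|Z_{it}\|_8\Big)^2\lesssim\sum_t\|Z_{it}\|_8^2 .$$
The right side is $O(sT)$, and its sum over $i$ is $O(n)$. Hence $n^{-2}\sum_i\E\psi_i^4\lesssim s/N\to0$, which is Lyapunov's condition.

It remains to check that $T^{-1}\bE\psi_i^2\to\Sigma$. The diagonal terms have this limit because
$$\bE\{Z_{it}\Delta\vps_{it}-Z_{it}^0(M\Delta\vps_t)_i\}^2\lesssim\E C_t^2+1/N .$$
Put $\chi_{iu}=\vps_{iu}^2-\E\vps_{iu}^2$. For $t<t'$, Assumption \ref{a:dgp}(ii) and $\sum_ua_{tu}a_{t'u}=0$ give
\begin{equation}\label{off}
\bE(Z_{it}Z_{it'}\Delta\vps_{it}\Delta\vps_{it'})=\sum_{u\ge t'}a_{tu}a_{t'u}\,\bE(Z_{it}Z_{it'}\chi_{iu}).
\end{equation}
On the right, $Z$ can be replaced by $\zeta$, by Assumption \ref{a:dgp}(iii) and $\bE Z_{it}=0$. Now replace all centered coordinates by their approximations from Lemma \ref{l:mom}, with $q=\lfloor(t'-t-1)/2\rfloor$, and recenter $\chi_{iu}$. This changes $\E(\zeta_{it}\zeta_{it'}\chi_{iu})$ by $O((t'-t)^{-\varsigma})$. The result is zero. Indeed, it expands into products of three centered factors dated $j\le t$, $k\le t'$ and $u$, and since $u-j>2q$, either the first or the last factor is independent of the other two. As $\sum_{u\ge t'}|a_{tu}a_{t'u}|\le2/(T-t)$, the terms \eqref{off} contribute at most a constant times
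$$\frac1T\sum_t\frac1{T-t}\sum_{k=1}^{T-t}k^{-\varsigma}\to0 .$$
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f_t=MV_t\delta_t$ be a column of $\widehat Z_t-MZ_t$. By \eqref{error}, Lemma \ref{l:clt} and Cauchy--Schwarz, the estimator has the required limit once
\begin{equation}\label{goal}
\sum_t|f_t|^2=\op(n)\qquad\text{and}\qquad\sum_tf_t^\top\Delta\vps_t=\op(\sqrt n).
\end{equation}

\underline{AB-LASSO.} The first part of \eqref{goal} is Lemma \ref{l:lasso}(i). Passing to subsequences, we may assume that the same term always attains the minimum in \eqref{corner}. If it is the third, put $R=s\ell^{3/2}/\sqrt N$. Otherwise put $R=\infty$.

\emph{Step 1: the fit is Lipschitz.} For $w\in\R^N$, solve \eqref{lasso} with response $w$ subject to $|\pi-\pi_t^*|_1\le R$, and put $\phi_t(w)=MV_t(\pi-\pi_t^*)$. The fitted values are unique, and the map $\phi_t$ is $\F_t$-measurable. By Lemma \ref{l:lasso}(ii) when $R<\infty$, we have $f_t=\phi_t(w_t)$ for all $t$ with probability tending to one. Adding the first-order conditions at $w$ and $w'$ gives
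$|\phi_t(w)-\phi_t(w')|^2\le(w-w')^\top\{\phi_t(w)-\phi_t(w')\}$. Hence, if $P_t$ projects onto the columns of $MV_t$,
\begin{equation}\label{lip}
|\phi_t(w)-\phi_t(w')|^2\le\min\big\{|P_t(w-w')|^2,\ 2R\,|V_t^\top M(w-w')|_\infty\big\}.
\end{equation}

\emph{Step 2: remove the predictable part.} Put
$$e_t=w_t-\E(w_t\mid\F_t),\qquad F_t=\phi_t(w_t)-\phi_t(w_t-e_t).$$
Given $\F_t$, the $e_{it}$ are independent and centered. Each is the forecast error of an average of $h$ regressors, so Lemma \ref{l:mom} gives $\|e_{it}\|_r\lesssim r^{\nu+1/2}/\sqrt h$. In particular, $\sum_t\E|F_t|^2\lesssim N\log T=o(n)$. Lemma \ref{l:mart}(i) therefore applies to $\phi_t(w_t-e_t)$, and
\begin{equation}\label{reduce}
\sum_tf_t^\top\Delta\vps_t=\sum_tF_t^\top\Delta\vps_t+\op(\sqrt n).
\end{equation}
Taking $r=\ell$ gives $\E|e_t|_\infty^2\lesssim\ell^{2\nu+1}/h$. The rank of $P_t$ is at most $p=N\wedge dT$, and the largest column length of $MV_t$ has $L^2$ norm $O(\sqrt{N\ell})$. Conditioning on $\F_t$, and symmetrizing for the second bound, we obtain
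$$\E|P_te_t|^2\le p\,\E|e_t|_\infty^2\lesssim p\,\ell^{2\nu+1}/h,\qquad
\E|V_t^\top Me_t|_\infty\lesssim\ell^{\nu+3/2}\sqrt{N/h}.$$
By \eqref{lip}, $\sum_t|F_t|^2=\Op(\beta)$, where $\beta=p\,\ell^{2\nu+2}$ if $R=\infty$ and $\beta=s\sqrt T\ell^{\nu+3}$ otherwise. In both cases \eqref{corner} and $p\lesssim N\wedge T\le\sqrt n$ give $\ell^2p\beta=o(n)$.

\emph{Step 3: freeze the time sum.} Let $S_t$ be the relevant column of $X_1+\dots+X_t$. The sum of the future regressors is $S_T-S_t$, so
$$w_t=L_t-(c_t/h)S_T,$$
where $L_t$ is $\F_t$-measurable. Apply Gram--Schmidt to the columns of $MV_{T-1}$ in time order, discarding dependent columns. Let $G_t$ be the $N\times p$ matrix of the vectors obtained from $MV_t$, padded with zero columns. Then $G_t$ is $\F_t$-measurable and $P_tS_T=G_tz$, where $z=G_{T-1}^\top S_T$ does not depend on $t$. Define
$$F_t(y)=\phi_t\big(L_t-(c_t/h)G_ty\big)-\phi_t(w_t-e_t),\qquad y\in\R^p .$$
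This is $\F_t$-measurable. By \eqref{lip}, it is $1$-Lipschitz and $F_t(z)=F_t$. Finally, $\E|z|\le\E|S_T|\lesssim T\sqrt N=o(n)$. Lemma \ref{l:mart}(ii) gives $\sum_tF_t^\top\Delta\vps_t=\Op(\ell\sqrt{p\beta})=\op(\sqrt n)$, which proves (a).

\underline{AB-LASSO-SS.} Condition on half $A$. On half $B$, the vectors $f_t$ are then predictable, and $\sum_t|f_t|^2=\op(n)$ by Lemma \ref{l:lasso}(iii) and Markov's inequality. Lemma \ref{l:mart}(i) gives \eqref{goal}. The same holds with the halves exchanged. Thus
$$\sqrt n(\widehat\theta_{SS}-\theta^0)=Q^{-1}(\Psi_A+\Psi_B)/\sqrt2+\op(1),$$
where $\Psi_A$ and $\Psi_B$ are the normalized scores of Lemma \ref{l:clt} in the two halves. They are independent and each converges to $\mathrm N(0,\Sigma)$, which proves (b).
\end{proof}

\section{The Counterexample}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{p:ex}]
The design contains many weak proxies of one trend, and the LASSO selects almost all of them.

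\emph{Step 1: the design.} Let $N$ be a power of two and $T_0=T/2=N/4$. Let $H_0,\dots,H_T$ be distinct nonconstant columns of the Sylvester--Hadamard matrix. They have entries $\pm1$ and are orthogonal to each other and to $\mathbf 1$. Put $\tau=K\sqrt{\ell/N}$ for a large constant $K$, and $\kappa=4\tau\sqrt s\to0$. Use unit weights and $\lambda_t=2N\tau$.

Let the $\vps_t$ be i.i.d.\ $\mathrm N(0,I_N)$. Put $x_{t+1}=\vps_t$ for $t<T_0$, and let the remaining $x_t$ be further independent $\mathrm N(0,I_N)$ vectors. Define
$$X_t=\big(x_t-\kappa H_0\mathbf 1\{t>T_0\},\ D_t\big),\qquad
D_t=\begin{cases}H_t+H_0/\sqrt s,&t<T_0,\\ H_0,&t=T_0,\\ H_t,&t>T_0.\end{cases}$$
The trends are bounded, and each of $x_{it}$ and $\vps_{it}$ is i.i.d.\ over $i$ and $t$. Assumption \ref{a:dgp} and Assumptions 3.1--3.2 of CFHW hold. Repeating the trends periodically in $i$ makes their limiting averages equal to ours.

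\emph{Step 2: the first-stage assumptions.} For $t<T_0$, take $s_t=s\wedge2t$. Here $|v|^2\le|v|_{t,2}^2\le|v|^2+|v|_1^2/s$, which gives Assumption \ref{a:re}. Each column of $\E(\Delta X_t\mid\F_t)-c_tX_t$ is a nonrandom vector of length $O(\kappa\sqrt N)$. The best $s_t$-sparse approximation thus has $C_t\lesssim\kappa\asymp\sqrt s\lambda_t/N$, and $C_t=0$ if $s_t=2t$.

For $t\ge T_0$, the Gram matrix is within $O(\kappa)$ of the identity in every entry, and $Z_t^0=c_t\{X_t+(\kappa D_{T_0},0)\}$. So Assumption \ref{a:re} holds with $s_t\le2$ and $C_t=0$.

In every period, $\eta_t$ is a nonrandom vector of length $O(\sqrt N)$ orthogonal to $\E V_t$, plus Gaussian noise independent of $\F_t$ with covariance at most $I$. Gaussian tail bounds give the penalty event for large $K$, including its version with an intercept in CFHW. Finally, $Z_t^0$ and $\Delta X_t$ differ from $(x_t,H_t)$ by $o(n)$ in total mean square, so $Q=\Sigma=I_2$.

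\emph{Step 3: many instruments are selected.} From now on consider the first column, and let $\widehat s_t$ count the nonzero entries of $\widehat\pi_t$. For $T/4\le t<T_0$, the response is $w_t=c_tx_t+\kappa_tH_0+e_t$, where $\kappa_t=c_t\kappa T_0/h\in[\kappa/2,\kappa]$. Let $\pi^\circ$ put weight $c_t-\tau$ on $x_t$, weight zero on the earlier $x_j$, and weight
$$b=\frac{\kappa_t/\sqrt s-\tau}{1+t/s}\asymp\frac{\tau s}N$$
on each of $D_1,\dots,D_t$. Its residual is $r=\tau Mx_t+Me_t+v$, where $v=\kappa_tH_0-b\sum_{k\le t}D_k$ satisfies $D_k^\top v=N\tau$ and $|v|\lesssim\kappa\sqrt N$. Consequently,
$$\sum_{k\le t}\E(D_k^\top r-N\tau)^2+\E(x_t^\top r-N\tau)^2\lesssim N^2\tau^2,\qquad
\max_{j<t}|x_j^\top r|=\Op(\kappa\sqrt{N\ell})=\op(N\tau).$$
The objective in \eqref{lasso} thus has a subgradient of length $\Op(N\tau)$ at $\pi^\circ$.

With probability tending to one, $V_t^\top MV_t\gtrsim NI$. To see this, note that the block of the $D_k$ is at least $NI$. The matrix $(x_1,\dots,x_t)$ has norm $\lesssim\sqrt N$, and after projecting out $\mathbf 1,D_1,\dots,D_t$ its smallest singular value is $\gtrsim\sqrt N$. Both facts hold because the singular values of a standard Gaussian $k\times t$ matrix lie within $\sqrt t+y$ of $\sqrt k$ with probability at least $1-2e^{-y^2/2}$ \citep{DS01}.

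Strong convexity now gives $|\widehat\pi_t-\pi^\circ|=\Op(\tau)$. At most $\Op(\tau^2/b^2)=\Op(N/\ell^2)$ of the $D_k$ can therefore have a zero coefficient. These bounds are uniform in $t$, so $\E\widehat s_t\ge t/2$ for $T/4\le t<T_0$ and large $N$.

\emph{Step 4: the bias.} With $R=\infty$, the proof of \eqref{reduce} did not use \eqref{corner}. The first coordinate of the normalized score in \eqref{error} is thus $\Psi+\op(1)$, where
$$\Psi=n^{-1/2}\sum_t(MV_t\pi_t^*+F_t)^\top\Delta\vps_t .$$
The terms $MV_t\pi_t^*$ contribute a centered variable bounded in $L^2$. So do the $F_t$ with $t\ge T_0$, which are independent of $\vps_{T_0},\dots,\vps_T$.

For $t<T_0$, we have $e_t=-(c_t/h)\sum_{u>t}x_u$, and Gaussian regression gives
$$\Delta\vps_t=-\frac{T_0+1}h\,e_t+e_t^\perp,$$
with $e_t^\perp$ independent of $(e_t,\F_t)$ and of covariance at most $I$. Since $|F_t|\le|e_t|$ and $\E|e_t|^4\lesssim1$, we get $\|F_t^\top\Delta\vps_t\|_2\lesssim1$. Hence $\Psi$ is bounded in $L^2$.

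For a design of full column rank and a Gaussian response with covariance $\sigma^2I$, the covariances of the LASSO fitted values with the responses sum to $\sigma^2$ times the expected number of selected variables \citep{ZHT07}. Applied conditionally on $\F_t$, this gives $\E F_t^\top e_t=(c_t^2/h)\E\widehat s_t$. Therefore
$$\E\Psi=-\frac1{\sqrt n}\sum_{t<T_0}\frac{c_t^2(T_0+1)}{h^2}\,\E\widehat s_t,$$
which is bounded away from zero by Step 3. An $L^2$-bounded sequence with such means has no centered normal limit. The matrix inverted in \eqref{error} converges to $I_2$, so $\sqrt n(\widehat\theta-\theta^0)$ has no centered normal limit either.
\end{proof}

\end{document}
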